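# Superposition versus Lotteries: Nearly Efficient Trade among Patient Agents with Two-Qubit Wallets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The money that emerges in the quantum economy of Ikeda and Aoki is a classical mixture. We ask whether a superposition of coins can do anything for trade that a lottery over coins cannot. We study stationary equilibria of a continuum Kiyotaki–Wright economy with perishable goods and unforgeable indivisible coins. Each agent has one wallet, which holds at most $d-1$ coins. A prescribed gate acts on two wallets when both owners consent, neither having seen the other's holdings. If the steady state is a classical mixture, a fraction $\Omega(1/d)$ of the possible trades is lost at every discount factor $\delta$. With a coherent steady state, two qubits per wallet reduce the loss to $O(\sqrt{1-\delta})$, and no single agent gains by refusing to trade or by measuring her wallet. No wallet size improves this order, and wallets of dimension at most three cannot approach efficiency. The two-qubit gate conserves coins on average. With six levels, the same order is attained by a gate that only moves coins between the two traders.

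## I. Introduction

### A. General Remark

Research on quantum money has mostly concerned counterfeiting [1–3]. Ikeda and Aoki [4] took up the economic question of when a quantum object is accepted as a medium of exchange. They quantized the Kiyotaki–Wright model [5] by giving each agent a two-qubit register and letting a circuit exchange the contents when both parties consent. Their main theorem says that, for their entangling gate and under a condition on the strategies, the holdings converge to a classical mixture.

This raises the question of whether anything is lost along with the coherence. Suppose that counterfeiting is already impossible and that we may design the exchange gate. Can a coherent steady state support more trade than every classical one? We show that it can, and that the register of Ikeda and Aoki is the smallest one with which trade can approach efficiency.

### B. Coherence as a Substitute for Small Change

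Money records who has produced and who has consumed [6], and a small wallet of indivisible coins is a poor record. Buyers with empty wallets cannot pay, and sellers with full wallets cannot be paid. Bounded holdings are studied in [7–9], and the welfare of trading systems of a given complexity in [10]. Token protocols approach efficiency as agents become patient, but only if holdings grow without bound [11]. The classical way to pay a fraction of a coin is to pay a whole coin with some probability [12].

Amplitudes offer another way. Two small rotations in opposite directions cancel, whereas the risks of two small lotteries add up. Galvão and Hardy [13] used a qubit as an analog counter. Aaronson and Drucker [14] used such a counter, with two further halting states, to evade the Hellman–Cover bound on finite memory [15]. Their automaton is the closest earlier construction, and our basic idea comes from it. A more recent separation between a fixed quantum memory and all finite classical ones is given in [16]. Trade in coherence itself, as a resource, is studied in [17].

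To our knowledge these ideas have not been applied to the divisibility of money. A wallet differs from a counter because its owner chooses its inputs, can measure it, and must be rewarded for producing whatever its state. No rotation alone can do this, since a unitary cannot raise the expectation of an observable in every state. The coherence must also survive in a steady state.

### C. Summary of the Results

We keep three ingredients of [4]: the three types of agents, random bilateral meetings, and a gate triggered by mutual consent. We change the economy to the usual setting for fiat money, with a continuum of agents and perishable goods that are costly to produce. The gate is arbitrary and the agents' ballots are not entangled. Our results therefore do not conflict with the theorem of [4].

Let $\ell$ be the fraction of possible trades lost in a stationary equilibrium, and let $d$ be the dimension of a wallet. All constants below depend only on the ratio of utility to production cost.

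- There are equilibria with $\ell=O(\sqrt{1-\delta})$ for $d=4$, with coins conserved on average, and for $d=6$, with coins conserved exactly. If each use of the gate dephases each wallet with probability $\eta$, the bound becomes $O(\sqrt{1-\delta}+\eta^{1/3})$ (Theorem II.3).
- A classical steady state has $\ell=\Omega(1/d)$, so matching two noiseless qubits takes $\Omega((1-\delta)^{-1/2})$ classical levels. Every equilibrium has $\ell=\Omega(\sqrt{1-\delta}+\sqrt\eta/d)$ for $\delta\ge3/4$ (Theorem II.5).
- For $d\le3$, the loss is bounded away from zero over all gates and all $\delta$ (Theorem II.6).

Equilibrium refers to deviations by one agent, who cannot inspect a partner's wallet. Coins change hands only through the gate.

## II. Coherent Money as a Medium of Exchange

### A. Quantum Wallets and Equilibrium

A continuum of anonymous agents is divided equally into three types. Type $i$ consumes good $i$ and produces good $i+1$ modulo 3. Goods are indivisible and perishable. Consumption yields $u$ and production costs $c$, where $u>c>0$. The payoff in round $t=1,2,\dots$ has weight $\delta^t$, where $0<\delta<1$. Put
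$$r=\frac{3(1-\delta)}{\delta}.$$
Agents are paired at random in each round. Independently of the past, each is a seller, a buyer or idle with probability $1/3$. As usual for a continuum, we take it as part of the model that a new partner is uncorrelated with everything an agent holds or has seen.

Each agent has one wallet $\mathbb C^d$, $d\ge2$. The basis state $|n\rangle$ holds $n$ coins, for $0\le n<d$, and $N=\sum_n n|n\rangle\langle n|$. To *count* a wallet is to measure $N$.

A *gate* is a pair of completely positive maps $\Phi_0,\Phi_1$ on the wallets of a seller and a buyer, in that order, such that $\Phi=\Phi_0+\Phi_1$ preserves trace. If both agents consent, the gate is applied, and outcome 1 binds the seller to deliver a good. Otherwise nothing happens. We use three properties of gates, writing $*$ for the adjoint map.

- The gate *conserves coins* if $\Phi_0$ and $\Phi_1$ have Kraus operators that commute with $N\otimes I+I\otimes N$.
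- It *conserves coins on average* if $\Phi^*$ fixes $N\otimes I+I\otimes N$.
- It is *$\eta$-noisy* if it ends by counting each wallet independently with probability $\eta$. Such a gate is also $\eta'$-noisy for every $\eta'<\eta$.

An agent has a private quantum memory, which records her roles and payoffs and from which her ballot is read. Outside the gate, she may apply to her wallet and memory any channel that *creates no coins*. This means that, for every $n$, it preserves the set of states with at most $n$ coins in the wallet. Examples are counting, phase shifts, discarding coins, and ballots controlled by the holdings as in [4]. The *honest* strategy always consents and never touches the wallet.

Suppose that all partners are honest and hold the state $\rho$. An agent with wallet $\tau$ then faces channels $\mathcal S,\mathcal B$ and delivery operators $Q_s,Q_b$, defined by
$$\mathcal S\tau=\operatorname{Tr}_{\rm buyer}\Phi(\tau\otimes\rho),\qquad \operatorname{Tr}Q_s\tau=\operatorname{Tr}\Phi_1(\tau\otimes\rho),$$
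$$\mathcal B\tau=\operatorname{Tr}_{\rm seller}\Phi(\rho\otimes\tau),\qquad \operatorname{Tr}Q_b\tau=\operatorname{Tr}\Phi_1(\rho\otimes\tau).$$

**Definition II.1.** The state $\rho$ is *steady* if $\mathcal S\rho+\mathcal B\rho=2\rho$. A gate and a steady state form an *equilibrium* if the honest strategy is optimal from every initial state of an agent's wallet. The equilibrium is *classical* if $\rho$ is diagonal. Its *volume* is $\Lambda=\operatorname{Tr}Q_s\rho=\operatorname{Tr}Q_b\rho$, and its *loss* is $\ell=1-\Lambda$.

A stationary rule that accepts trades only at certain holdings can be built into the gate. So can lotteries, and prices that depend on both holdings.

Write the payoff of the honest strategy as $\operatorname{Tr}V\tau$. Define the gains in value and the surpluses of the two roles by
$$G_s=\mathcal S^*V-V,\quad G_b=\mathcal B^*V-V,\quad \sigma_s=G_s-cQ_s,\quad \sigma_b=G_b+uQ_b.$$
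Then $V=\delta[V+(\sigma_s+\sigma_b)/3]$. The right side is a contraction in $V$, so $V$ is the unique solution of
$$rV=\sigma_s+\sigma_b.\tag{1}$$
Call an operator *increasing* if it is diagonal with nondecreasing entries.

**Proposition II.2.** *(a) In an equilibrium, $V$ is increasing, $\sigma_s,\sigma_b\ge0$, and $r\operatorname{Tr}V\rho=(u-c)\Lambda$.*

*(b) Suppose that $\rho$ is steady, $\sigma_s,\sigma_b\ge0$, and $V$, $V+\sigma_s$, $V+\sigma_b$ are increasing. Then the gate and $\rho$ form an equilibrium.*

*Proof.* (a) An agent may begin by applying a diagonal unitary $O$, so $O^\dagger VO\le V$. The traces agree, so equality holds and $V$ is diagonal. It is increasing because she may discard a coin. Refusing in role $i$ in the first round changes her payoff by $-\frac\delta3\operatorname{Tr}\sigma_i\tau$, so $\sigma_i\ge0$. The last identity follows from (1), since $\operatorname{Tr}(G_s+G_b)\rho=0$.

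(b) Let $\mathcal A$ create no coins, and let $P$ project onto the states with at most $n$ coins. The operator $\mathcal A^*P$ lies between $0$ and $I$ and has expectation 1 on the range of $P$. Hence $\mathcal A^*P\ge P$. It follows that $\mathcal A$ cannot raise the expectation of an increasing operator.

Fix any strategy. Let $\tau_t$ be the reduced state of the wallet just after meeting $t$, and let $\pi_t$ be the expected payoff of that meeting. Given role $i$, the agent's operations turn $\tau_{t-1}$ into $\tau^{\rm yes}+\tau^{\rm no}$, according to her ballot. Her expected payoff plus the expectation of $V$ after the meeting is
$$\operatorname{Tr}(V+\sigma_i)\tau^{\rm yes}+\operatorname{Tr}V\tau^{\rm no}\le\operatorname{Tr}(V+\sigma_i)(\tau^{\rm yes}+\tau^{\rm no})\le\operatorname{Tr}(V+\sigma_i)\tau_{t-1}.$$
The same holds with $\sigma_i=0$ when she is idle. Averaging over roles gives $\delta(\pi_t+\operatorname{Tr}V\tau_t)\le\operatorname{Tr}V\tau_{t-1}$. Summation gives $\sum_t\delta^t\pi_t\le\operatorname{Tr}V\tau_0$. ∎

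By part (a), $\ell$ is also the fraction of first-best welfare that is lost.

### B. Quantum Gate for Small Payments

Let $d=4$ or $6$, and divide the levels into three bands.

| | low | middle | high |
|---|---|---|---|
| $d=4$ | 0 | 1, 2 | 3 |
| $d=6$ | 0, 1 | 2, 3 | 4, 5 |

A band with two levels is a qubit, with lower level $|\downarrow\rangle$ and upper level $|\uparrow\rangle$. Let $X,Z$ be its Pauli operators, with $Z|\uparrow\rangle=|\uparrow\rangle$, and put $\omega_z=(I+zX)/2$. On a band with one level, put $X=Z=0$ and let $\omega_z$ be the only state.

For two qubits, let $\Pi$ project onto the span of $|\uparrow\downarrow\rangle,|\downarrow\uparrow\rangle$, and put $|\Psi\rangle=(|\uparrow\downarrow\rangle+|\downarrow\uparrow\rangle)/\sqrt2$. In this ordered basis define
$$\zeta=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad \xi=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad R=\begin{pmatrix}\cos\frac\theta2&\sin\frac\theta2\\-\sin\frac\theta2&\cos\frac\theta2\end{pmatrix}.$$
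Extend $\zeta$ and $\xi$ by zero, and $R$ by the identity. We also need the rank-one projector
$$F=\tfrac12(\Pi+\sin\phi\,\zeta-\cos\phi\,\xi).$$

The gate has parameters $\lambda,\gamma,\theta,\phi,a,x,\varepsilon,q_\pm$, and we write $m=1-2a$. It first measures the band of each wallet. A middle seller delivers with probability $q_-$, $1$ or $q_+$ according as the buyer is low, middle or high. Other sellers do not deliver. Independently of this lottery, the gate makes the following moves.

1. **Middle seller and middle buyer.** With probability $1-\gamma$, apply $R$. With probability $\gamma$, *audit* the pair by measuring $\{F,I-F\}$. On outcome $F$, replace the wallets by $|3,0\rangle$ if $d=4$, and by $(|5,0\rangle+|4,1\rangle)/\sqrt2$ if $d=6$.
2. **Low seller and high buyer.** With probability $\lambda/a$, return both to the middle band. If $d=4$, prepare $\omega_x\otimes\omega_x$. If $d=6$, apply $|n,n'\rangle\mapsto|n+2,n'-2\rangle$.
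3. **Middle seller and high buyer, or low seller and middle buyer** ($d=6$ only). With probability $\lambda/m$, count the wallet in the outer band. Of the two basis states compatible with the result, fix the one with parallel arrows and send the other to $|\Psi\rangle$. The bands do not change.

In all other cases no move is made. Finally, each wallet is counted independently with probability $\varepsilon/(1+\varepsilon)$.

Every operation conserves coins, except move 2 for $d=4$. That move replaces three coins by a state with three coins on average.

Most wallets will be close to $\omega_1$ in the middle band. The rotation pays a small fraction of a coin. The audit is a slightly tilted swap test [18], which two typical wallets almost always pass. It rewards a seller in just those states where the rotation fails to reward her.

Move 3 is the phase-covariant copying map of Niu and Griffiths [19], and it restores coherence. That number-conserving dissipation can sustain coherence is known from [20]. If $o$ and $i$ label the outer and middle qubits, the adjoint of move 3 acts by
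$$X_o,X_i\mapsto X_i/\sqrt2,\qquad Z_o,Z_i\mapsto(Z_o+Z_i)/2.\tag{2}$$

### C. Coherent Money in Equilibrium

**Theorem II.3.** *There is a constant $C$, depending only on $u/c$, with the following property. For every $r>0$, $\eta\in[0,1]$ and $d\in\{4,6\}$, there is an equilibrium with an $\eta$-noisy gate and*
$$\ell\le C\max\{r^{1/2},\eta^{1/3}\}.$$
*The gate conserves coins on average if $d=4$, and conserves coins if $d=6$.*

*Proof.* Put $\lambda=\max\{r,\eta^{2/3}\}$. A gate that only counts and never delivers gives an equilibrium with $\ell=1$. We may therefore assume that $\lambda$ is below a threshold depending on $u/c$. All limits below are for $\lambda\to0$, uniformly in $r\in(0,\lambda]$.

*Step 1: parameters.* Set
$$K=\frac{8(u+c)}{\min\{c,u-c\}},\quad K'=20K(K+2)^2,\quad \gamma=K\lambda,\quad\theta=\lambda^{3/4},\quad a=K'\lambda^{1/2}.$$
Let $\tilde r=r$ if $d=4$, and $\tilde r=r+\lambda a/m$ if $d=6$. Define $\phi\in(0,\pi/2)$ and $x>0$ by
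$$\tan\phi=\frac{1-(1-\gamma)\cos\theta+\tilde r/m}{(1-\gamma)\sin\theta},\qquad x^2\cos\phi=1-\frac{4a}{Km^2}.\tag{3}$$
The numerator of $\tan\phi$ is at most $(K+1+o(1))\lambda$, so $\phi\le(K+2)\lambda^{1/4}$. Hence $4a/(Km^2)\ge\phi^2/2\ge1-\cos\phi$, which gives $x\le1$. Also $x\to1$. Put
$$D=(1-\gamma)\Big(1-\cos\frac\theta2\Big)+\gamma\sin^2\frac\phi2\ \le\ \Big(\frac18+\frac{K'}{80}\Big)\lambda^{3/2}.$$
For $0\le\varepsilon\le\lambda/100$, define
$$y=\frac{x}{2\sqrt2\,(1+\varepsilon/\lambda)},\qquad g=\begin{cases}1,&d=4,\\ 1/\sqrt2-1+y/x,&d=6.\end{cases}$$
Then $1/20\le g\le1$. We choose $\varepsilon$ so that
$$m\varepsilon=g\lambda a-m^2D.\tag{4}$$
The right side is continuous in $\varepsilon$ and lies between $2\lambda^{3/2}$ and $\lambda a<m\lambda/100$. So a solution exists by the intermediate value theorem. It satisfies $\varepsilon/(1+\varepsilon)\ge\lambda^{3/2}\ge\eta$, so the gate is $\eta$-noisy. The probabilities $q_\pm$ do not affect the wallets and are chosen in Step 3.

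*Step 2: the steady state.* In the order low, middle, high, let
$$\rho=a\,\omega_y\oplus m\,\omega_x\oplus a\,\omega_y.$$
The operator $\mathcal S\rho+\mathcal B\rho$ is real and block diagonal. It suffices to show that, in each band, it has the same trace and the same expectations of $Z$ and $X$ as $2\rho$.

By (3), the probability that a meeting ends with outcome $F$ is
$$\gamma m^2\operatorname{Tr}F(\omega_x\otimes\omega_x)=\gamma m^2\,\frac{1-x^2\cos\phi}4=\lambda a.$$
Move 2 also has probability $\lambda a$, so the traces agree. For $d=6$, each of the two cases of move 3 has probability $\lambda a$ as well.

Move 1 preserves $Z\otimes I+I\otimes Z$, and each wallet that it sends to an outer band has $\langle Z\rangle=0$. Moves 2 and 3 receive and return wallets with $\langle Z\rangle=0$. So the expectation of $Z$ remains zero in each band.

For $X$, put $|e\rangle=(|\uparrow\uparrow\rangle+|\downarrow\downarrow\rangle)/\sqrt2$. Then
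$$X\otimes I+I\otimes X=2\big(|e\rangle\langle\Psi|+|\Psi\rangle\langle e|\big),\qquad \Pi(\omega_x\otimes\omega_x)|e\rangle=\tfrac x2|\Psi\rangle.$$
The Kraus operators $O=R$ and $O=I-F$ are real, commute with $\Pi$, and act as the identity on its kernel. The branch with operator $O$ therefore contributes $2x\langle\Psi|O|\Psi\rangle$ to the total $X$. This equals $2x\cos(\theta/2)$ for $R$ and $2x\cos^2(\phi/2)$ for $I-F$. After outcome $F$ both wallets have $\langle X\rangle=0$. Thus move 1 lowers the total $X$ of a middle pair by $2xD$.

Now add moves 2 and 3, using (2). Before the final count, the expectation of $X$ in the middle band is
$$2mx-2m^2xD+2\lambda a\,gx=2mx(1+\varepsilon),$$
by (4). For $d=6$, the expectation in each outer band is
$$2ay+\lambda a(x/\sqrt2-y)-\lambda ay=2ay(1+\varepsilon).$$
The final count divides these by $1+\varepsilon$. Hence $\rho$ is steady.

*Step 3: the value of a wallet.* Define
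$$M=\frac{u+c}{m\gamma},\quad h=\frac{\gamma M\cos\phi}{(1-\gamma)\sin\theta},\quad h'=\frac{\lambda h}{r+3\lambda/2},\quad L=2M-h\sin\phi,$$
$$p=\frac{m\gamma}2(M-h\sin\phi),\quad w=\frac{(u-c)m^2}{m+2ac/u},\quad q_\pm=\frac{w\pm(r+\lambda)L}{um}.$$
These satisfy
$$0<h'<h=O(\lambda^{-3/4}),\quad \lambda L\to\tfrac14\min\{c,u-c\},\quad p\to\tfrac12(u+c),\quad w\to u-c.\tag{5}$$
Since $r\le\lambda$, it follows that $0<q_\pm<1$. We claim that
$$V=\frac wr\,I+\big[(-L+h'Z)\oplus hZ\oplus(L+h'Z)\big].\tag{6}$$
We verify (1) for this operator. It is diagonal, so the final count can be ignored.

Let $\Gamma$ be the two-wallet observable giving the change in the seller's value under move 1. It vanishes on the kernel of $\Pi$. On the range of $\Pi$, the seller's value is $w/r+h\zeta$. We have
$$R^\dagger\zeta R=\cos\theta\,\zeta+\sin\theta\,\xi,\qquad(\Pi-F)\zeta(\Pi-F)=-\sin\phi\,(\Pi-F).$$
Therefore
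$$\begin{aligned}\Gamma&=(1-\gamma)h(\cos\theta\,\zeta+\sin\theta\,\xi)+\gamma\big[LF-h\sin\phi\,(\Pi-F)\big]-h\zeta\\
&=\gamma(M-h\sin\phi)\,\Pi+\big[\gamma M\sin\phi-h\big(1-(1-\gamma)\cos\theta\big)\big]\zeta+\big[(1-\gamma)h\sin\theta-\gamma M\cos\phi\big]\xi\\
&=\frac1m\,(2p\,\Pi+\tilde rh\,\zeta).\end{aligned}$$
The last line uses (3) and the definition of $h$. The off-diagonal terms of the rotation and of the audit have cancelled exactly.

Move 1 preserves the sum of the two values, so the buyer's value changes by $-\Gamma$. Averaging over a partner in state $\omega_x$ sends $\Pi$ to $I/2$. It sends $\zeta$ to $Z/2$ for the seller and to $-Z/2$ for the buyer. The partner is in the middle band with probability $m$. So move 1 contributes $p+\tilde rhZ/2$ to $G_s$ and $-p+\tilde rhZ/2$ to $G_b$. If $d=6$, move 3 adds $-(\lambda a/m)hZ/2$ to each, by (2). This turns $\tilde r$ into $r$.

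A low seller undergoes move 2 with probability $\lambda$, and her value then changes by $L+(h-h')Z$. If $d=6$, she undergoes move 3 with probability $\lambda$, with change $-h'Z/2$. Her total is $\lambda L+rh'Z$, because $\lambda(h-3h'/2)=rh'$. For a high buyer the same holds with $-L$ in place of $L$. With $\bar q=m+a(q_++q_-)\le1$, we obtain:

| band | $G_s$ | $Q_s$ | $G_b$ | $uQ_b$ |
|---|---|---|---|---|
| low | $\lambda L+rh'Z$ | $0$ | $0$ | $w-(r+\lambda)L$ |
| middle | $p+rhZ/2$ | $\bar q$ | $-p+rhZ/2$ | $um$ |
| high | $0$ | $0$ | $-\lambda L+rh'Z$ | $w+(r+\lambda)L$ |

There are no entries between different bands, since the gate measures the bands first. The definition of $w$ gives
$$um-c\bar q=(u-c)m-\frac{2acw}{um}=w.$$
Thus $G_s-cQ_s+G_b+uQ_b=rV$ in every row, which proves (6).

*Step 4: incentives.* By (5), $rh$ and $rh'$ tend to zero, $\lambda L$ has a positive limit, and the limit of $p$ lies strictly between $c$ and $u$. Together with $q_->0$, the table shows that $\sigma_s$ and $\sigma_b$ are diagonal, nonnegative and bounded.

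In each of $V$, $V+\sigma_s$ and $V+\sigma_b$, the coefficient of $Z$ is nonnegative in every band. The gap between consecutive bands is $L-O(h)-O(1)>0$. These three operators are therefore increasing, and Proposition II.2(b) applies. Finally $\Lambda=m\bar q\ge m^2\ge1-4K'\sqrt\lambda$. ∎

The steady state tends to the pure state $\omega_1$ of the middle band. For $d=6$, the gate commutes with a common phase shift $e^{i\alpha N}$ of both wallets. It therefore needs no external phase reference, and it keeps a classical population classical. The coins must be issued in a coherent state, and trade then maintains that state.

### D. Limits Set by Classicality, Impatience and Noise

We turn to arbitrary gates. A seller's value must rise when she produces, so values spread out. We measure the spread with a convex function and show that it can be offset only by lost trade.

Fix an equilibrium. Put $\tilde V=V-(\operatorname{Tr}V\rho)I$, with diagonal entries $z_0\le\dots\le z_{d-1}$.

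**Lemma II.4.** *Let $\tau$ be a random state with mean $\rho$, and put $W=\operatorname{Tr}\tilde V\tau$. Let $W_s,W_b$ be bounded random variables whose means given $\tau$ are $\operatorname{Tr}\tilde V\mathcal S\tau$ and $\operatorname{Tr}\tilde V\mathcal B\tau$. Let $f$ be convex, with left derivative $f'$ taking values in $[0,1]$. Put*
$$J(z)=f(z)-f(W)-f'(W)(z-W).$$
*Then*
$$\mathbb E\big[J(W_s)+rW\big(f'(W)-f'(0)\big)\big]\le(u+c)\Lambda\ell+\mathbb E\big[f(W_s)+f(W_b)-2f(W)\big].\tag{7}$$
*Both terms inside the expectation on the left are nonnegative.*

*Proof.* Nonnegativity follows from convexity. Put $q_i=\operatorname{Tr}Q_i\tau$ for $i=s,b$. By (1) and Proposition II.2(a),
$$\mathbb E[W_s+W_b-2W\mid\tau]=rW-u(q_b-\Lambda)+c(q_s-\Lambda).$$
Since $J(W_b)\ge0$, the last expectation in (7) is at least
$$\mathbb EJ(W_s)+\mathbb E\Big[f'(W)\big(rW-u(q_b-\Lambda)+c(q_s-\Lambda)\big)\Big].$$
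Each $q_i$ lies in $[0,1]$ and has mean $\Lambda$. Hence
$$\big|\mathbb E[f'(W)(q_i-\Lambda)]\big|\le\mathbb E(q_i-\Lambda)_+\le\mathbb E[q_i(1-\Lambda)]=\Lambda\ell.$$
Together with $\mathbb EW=0$, this proves (7). ∎

**Theorem II.5.** *Let $\kappa=c/(u+c)$. Every equilibrium satisfies the following.*

*(a) If it is classical, then $\ell\ge\kappa/(d-1)$.*

*(b) If $r\le1$, then $\ell\ge\kappa\sqrt r/9$.*

*(c) If its gate is $\eta$-noisy, then $\ell\ge\kappa\sqrt\eta/(9d)$.*

*Proof.* We may assume $\Lambda>0$, and $\eta>0$ in (c).

(a) Let $\tau=|n\rangle\langle n|$ with probability $\rho_{nn}$. Let $W_s$ and $W_b$ be the entries of $\tilde V$ at the levels found by counting $\mathcal S\tau$ and $\mathcal B\tau$. The last expectation in (7) vanishes because $\rho$ is steady.

Take $f(z)=(z-z_k)_+$. On the event $n=k$ we have $J(W_s)=(W_s-z_k)_+$. Its conditional mean is at least $(G_s)_{kk}\ge c(Q_s)_{kk}$. Hence
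$$c\,\rho_{kk}(Q_s)_{kk}\le(u+c)\Lambda\ell.$$
For $k=d-1$ we have $(G_s)_{kk}\le0$, so the left side is zero. Summing over the other $k$ gives $c\Lambda\le(d-1)(u+c)\Lambda\ell$.

(b), (c) Define random states starting from $\tau_0=\rho$. At each step, choose $\mathcal S$ or $\mathcal B$ by a fair coin and apply it. In case (c), condition the new state also on whether the final count took place, and on its result. In both cases $\mathbb E\tau_t=\rho$.

Apply the lemma to $\tau_t$, with $W_s$ and $W_b$ the values after the next step in each role. Write $W^{(t)}=\operatorname{Tr}\tilde V\tau_t$. The last expectation in (7) equals $2\mathbb E[f(W^{(t+1)})-f(W^{(t)})]$. Its time average tends to zero, because the values are bounded.

In case (b) put $(\mathcal Z,j,\nu)=(\{0\},1,r)$. In case (c) put $(\mathcal Z,j,\nu)=(\{z_0,\dots,z_{d-1}\},d,\eta)$. Let $H=c(1+\nu^{-1/2})$. Choose a continuously differentiable $f$ with $f'(-\infty)=0$, such that $f''=1/(2Hj)$ within distance $H$ of $\mathcal Z$ and $f''=0$ elsewhere. Then $0\le f'\le1$.

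We claim that, given $\tau_t$, the expression on the left of (7) has mean at least $c^2q_s^2/(4Hj)$.

- Suppose that $W$ is within $H-c$ of $\mathcal Z$. The function $J$ is convex and is nondecreasing to the right of $W$. The conditional mean of $W_s$ is at least $W+cq_s$. By Jensen's inequality, the conditional mean of $J(W_s)$ is at least $J(W+cq_s)=c^2q_s^2/(4Hj)$.
- Otherwise, in case (b), $rW(f'(W)-f'(0))\ge r(H-c)^2/(2H)=c^2/(2H)$.
- Otherwise, in case (c), $W_s\in\mathcal Z$ with probability at least $\eta$. On that event $J(W_s)\ge(H-c)^2/(4Hj)$. The conditional mean is therefore at least $c^2/(4Hj)$.

Now use $\mathbb Eq_s^2\ge\Lambda^2$ and average over time. This gives $c^2\Lambda^2/(4Hj)\le(u+c)\Lambda\ell$. Since $H\le2c/\sqrt\nu$, we get $\ell\ge(1-\ell)\kappa\sqrt\nu/(8j)$. Hence $\ell\ge\kappa\sqrt\nu/(9j)$. ∎

Part (a) assumes only that the steady state is diagonal, and the gate may be fully quantum. Thus a two-qubit economy of our kind that settles in a classical mixture loses at least $\kappa/3$ of its trades, however patient its agents are.

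### E. The Smallest Wallet for Efficient Trade

The gate of Sec. II.B uses a qubit and two extreme levels. No gate can approach efficiency with fewer.

**Theorem II.6.** *There is $\ell_0>0$, depending only on $u/c$, such that every equilibrium with $d\le3$ has $\ell\ge\ell_0$. This holds for every $\delta$, and no conservation of coins is assumed.*

*Proof.* Suppose that a sequence of equilibria with a fixed $d\in\{2,3\}$ has $\ell\to0$. Pass to a subsequence along which the gates and the steady states converge.

The expected payoff per round is at most $u/3$, so $0\le\sigma_i\le rV\le uI$. Hence $\|G_s\|,\|G_b\|\le U:=u+c$. Let $v_n$ be the entries of $V$, and put $P_n=|n\rangle\langle n|$.

*Step 1: the limiting state is pure.* As in Theorem II.5(a), $Q_s|d-1\rangle=0$. Thus $Q_s\le I-P_{d-1}$ and $\operatorname{Tr}P_{d-1}\rho\le\ell$. At the bottom level $(G_b)_{00}\ge0$, so
$$u(Q_b)_{00}\le(\sigma_b)_{00}\le rv_0\le r\operatorname{Tr}V\rho\le u-c.\tag{8}$$
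In the limit, the support of $\rho$ is orthogonal to $|d-1\rangle$ and is fixed pointwise by $Q_b$. By (8) it does not contain $|0\rangle$. For $d=2$ this is a contradiction.

For $d=3$, the limit of $\rho$ is a pure state $\psi=\psi_0|0\rangle+\psi_1|1\rangle$, with $\psi_1\ne0$ and $Q_b\psi=\psi$. A pure state is extremal, so the steady-state equation gives $\mathcal S\rho-\rho\to0$.

*Step 2: each value gap contributes a bounded gain.* Write $V=v_1I+\alpha P_2-\beta P_0$, with $\alpha,\beta\ge0$. Fix a role, and let $E^n$ be $\mathcal S^*P_n$ or $\mathcal B^*P_n$ accordingly. These operators are positive and sum to $I$. Put
$$A=\alpha(E^2-P_2),\qquad B=\beta(E^0-P_0).$$
Then $A-B=G$, the gain in that role. The compression of $A$ to levels $0,1$ is positive semidefinite, as is that of $B$ to levels $1,2$. Also $A_{22}\le0$ and $B_{00}\le0$. It follows that $A_{00},B_{00},A_{22},B_{22}$ all have absolute value at most $U$, and that
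$$|A_{01}|\le\sqrt{UA_{11}},\qquad|A_{12}|\le U+\sqrt{U(A_{11}+U)}.$$

To bound $A_{02}$ we may assume $\alpha>0$. We have $\alpha E^1_{22}\le-A_{22}\le U$ and $\beta E^1_{00}\le-B_{00}\le U$. Hence $\sqrt{\alpha\beta}\,|E^1_{02}|\le U$. The identity $E^0_{02}+E^1_{02}+E^2_{02}=0$ gives
$$(\alpha+\beta)A_{02}=\alpha G_{02}-\alpha\beta E^1_{02},$$
so $|A_{02}|\le2U$. Thus $A_{11}\ge0$, and every other entry of $A$ is $O(1+\sqrt{A_{11}})$.

Write $A_s,B_s$ and $A_b,B_b$ for these operators in the two roles. Since $\rho$ is steady, $\operatorname{Tr}(A_s+A_b)\rho=0$. Moreover $\rho_{11}\to|\psi_1|^2>0$. So $(A_s)_{11}+(A_b)_{11}$ is bounded. All four operators are therefore bounded, and we pass to a subsequence along which they converge.

*Step 3: the contradiction.* In the limit, $\langle\psi|A_s|\psi\rangle$ and $\langle\psi|A_b|\psi\rangle$ are nonnegative and sum to zero, so both vanish. Since $\operatorname{Tr}G_s\rho\ge c\Lambda$, we get $\langle\psi|B_s|\psi\rangle\le-c$. In particular $\psi_0\ne0$, because $(B_s)_{11}\ge0$.

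Along the sequence, $\operatorname{Tr}B_s\rho=\beta\operatorname{Tr}P_0(\mathcal S\rho-\rho)$. The last trace tends to zero by Step 1, so $\beta\to\infty$. As $B_b$ is bounded, the limit satisfies $\mathcal B^*P_0=P_0$.

Let $\mathcal B_1$ be the part of $\mathcal B$ that comes from $\Phi_1$. In the limit,
$$0\le\mathcal B_1^*P_0\le P_0,\qquad 0\le\mathcal B_1^*(I-P_0)\le I-P_0.$$
So $Q_b=\mathcal B_1^*I$ commutes with $P_0$. From $Q_b\psi=\psi$ and $\psi_0\ne0$ we obtain $(Q_b)_{00}=1$, contradicting (8). ∎

## III. Conclusion and Discussion

In Secs. II.B and II.C we constructed equilibria in which a few indivisible coins, held in superposition, support almost all possible trade among patient agents. In Sec. II.D we showed that the noiseless loss has the optimal order, and that no classical steady state of bounded size can match it. In Sec. II.E we showed that four levels are necessary.

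The construction has limitations. Its constants are very large, and we have not optimized them. We prove that the steady state exists, but not that it attracts nearby states. An agent neither gains nor loses by counting her coins, so coherence is a public good that she has no strict incentive to preserve. Finally, the value (6) is not concave in the number of coins, so two agents could gain by gambling coins outside the gate.

Several questions remain open. One is whether exact conservation of coins permits a vanishing loss with four or five levels. Another is the best exponent of $\eta$ for a fixed wallet with $d\in\{4,6\}$, which our bounds place between $1/3$ and $1/2$. It would also be interesting to know whether the advantage survives when partners can bargain over the gate, or when their ballots are entangled as in [4].

## References

[1] S. Wiesner, Conjugate coding, SIGACT News **15**(1), 78 (1983).

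[2] M. Mosca and D. Stebila, Quantum coins, arXiv:0911.1295.

[3] I. Hull, O. Sattath, E. Diamanti and G. Wendin, Quantum technology for economists, arXiv:2012.04473.

[4] K. Ikeda and S. Aoki, Theory of quantum games and quantum economic behavior, arXiv:2010.14098.

[5] N. Kiyotaki and R. Wright, On money as a medium of exchange, J. Polit. Econ. **97**, 927 (1989).

[6] N. R. Kocherlakota, Money is memory, J. Econ. Theory **81**, 232 (1998).

[7] N. Kiyotaki and R. Wright, A search-theoretic approach to monetary economics, Am. Econ. Rev. **83**, 63 (1993).

[8] A. Taber and N. Wallace, A matching model with bounded holdings of indivisible money, Int. Econ. Rev. **40**, 961 (1999).

[9] A. Berentsen, On the distribution of money holdings in a random-matching model, Int. Econ. Rev. **43**, 945 (2002).

[10] G. Carmona, Monetary trading: an optimal exchange system, working paper, Universidade Nova de Lisboa (2002).

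[11] J. Xu, M. van der Schaar and W. Zame, Designing practical distributed exchange for online communities, arXiv:1108.5871.

[12] A. Berentsen, M. Molico and R. Wright, Indivisibilities, lotteries, and monetary exchange, J. Econ. Theory **107**, 70 (2002).

[13] E. F. Galvão and L. Hardy, Substituting a qubit for an arbitrarily large number of classical bits, Phys. Rev. Lett. **90**, 087902 (2003).

[14] S. Aaronson and A. Drucker, Advice coins for classical and quantum computation, arXiv:1101.5355.

[15] M. E. Hellman and T. M. Cover, Learning with finite memory, Ann. Math. Statist. **41**, 765 (1970).

[16] J. Lumbreras, H. Ma, J. Thompson and M. Gu, An irreducible quantum advantage in aligning world models with reality, arXiv:2608.19779.

[17] D. Baheti, C. Srivastava and K. Horodecki, Can both parties get richer? A theory for the trade of quantum resources, arXiv:2612.35360.

[18] H. Buhrman, R. Cleve, J. Watrous and R. de Wolf, Quantum fingerprinting, Phys. Rev. Lett. **87**, 167902 (2001).

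[19] C.-S. Niu and R. B. Griffiths, Two-qubit copying machine for economical quantum eavesdropping, Phys. Rev. A **60**, 2764 (1999).

[20] S. Diehl, A. Micheli, A. Kantian, B. Kraus, H. P. Büchler and P. Zoller, Quantum states and phases in driven open quantum systems with cold atoms, Nat. Phys. **4**, 878 (2008).
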